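# Estimating Shared Subgraphs in Ising Model Pairs from a Vanishing Fraction of the Vertices

Claude

*Autonomous unpublished manuscript*

## Abstract

Two graphical models on the same variables are often compared through the subgraph they share. If only some vertices are measured, paths through the others imitate edges, and it can be impossible to reliably name even one shared edge. This paper shows that the size of the shared subgraph and all of its local statistics can nevertheless be estimated consistently from a random polynomially small fraction of the $p$ vertices. The estimator reads $p^{1-c}$ spins in total, fewer than one complete sample contains. It applies to all Ising models of bounded width with a minimum edge strength, at every temperature and on every topology. Lower bounds against adaptive decoders show that the size can be estimated within $p^a$ from $p^{1-\Omega(1)}$ measurements if and only if $a>1/2$. They also determine $1/c$ up to a polynomial in general, and exactly for the number of edges shared by two forests.

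## 1 INTRODUCTION

The graph of a probabilistic graphical model separates direct interactions from dependence that is relayed by other variables. Making this distinction appears to require measuring those other variables. In large systems, however, a recording covers only a small part of the network, and unrecorded units are a recognized source of spurious connections (Das and Fiete, 2020).

The difficulty is acute when networks are compared. Varıcı et al. (2021) asked how to find the size, location, and structure of the subgraph shared by two Ising models without learning the two graphs. They counted individual vertex measurements and reduced this count by discarding vertices. Their algorithm begins by measuring every vertex. Its guarantee assumes that the shared subgraph is isolated, so that the retained vertices again form an Ising model.

In this paper, we ask what can be learned when almost every vertex is *never* measured and the topology is arbitrary. A small example shows the obstacle. Let all couplings equal the positive root $\lambda_0\approx0.61$ of $\cosh 2\lambda=e^{\lambda}$. Two opposite corners of a four-cycle then have exactly the same joint law as the ends of an isolated edge. Learning a graph on the measured vertices and rescaling its edge count can therefore produce an error of order $p$, however many samples are taken. We show that such errors can be made to cancel without being identified.

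- **Local statistics.** From $O(\log p)$ samples of a random $O(\rho)$ fraction of the vertices, every local statistic of the graph pair can be estimated with error $O(\sqrt p\,\rho^{-O(1)})$ (Theorem 1). Examples are the size, degree counts, and connected motif counts of the shared subgraph.
- **Limits.** Estimating the size within $\Delta\ge\sqrt p$ costs $p(p/\Delta^2)^{1/k}$ measurements, up to a logarithm. We bound $k$ from both sides and find it exactly for edge counts of forests (Theorem 2).
- **Structure and location.** A planar shared subgraph can be learned up to relabeling and $\epsilon p$ edges at sublinear cost. Its location cannot be learned from one partially measured pair, but it can from many partially measured models (Section 5).

For a single Ising model, the whole graph can be learned from $O(\log p)$ complete samples (Bresler et al., 2013; Bresler, 2015; Klivans and Meka, 2017), that is, from $O(p\log p)$ measurements. Adaptive measurement for exact recovery is studied in (Dasarathy et al., 2016; Scarlett and Cevher, 2017). Work on testing distributions, graph properties, and structural changes also uses complete samples (Daskalakis et al., 2019; Neykov and Liu, 2019; Gangrade et al., 2020).

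Studies with hidden vertices impose conditions under which individual edges remain identifiable. These include well-separated hidden vertices (Bresler et al., 2013), few hidden variables with incoherent effects (Chandrasekaran et al., 2012), and weak distortion by the hidden part (Vinci et al., 2019). Others treat trees, or large-girth graphs with correlation decay, whose hidden vertices have degree at least three (Choi et al., 2011; Anandkumar and Valluvan, 2013), or diffusions on random graphs (Matta et al., 2020).

The closest problem is that of estimating graph statistics from a random induced subgraph (Frank, 1978). Klusowski and Wu (2018) prove that the inverse-probability weighting of Horvitz and Thompson (1952) is minimax optimal for connected motifs. We use this weighting, and our lower bounds adapt their method of matching subgraph counts. In their setting the true edges among the sampled vertices are given. Here those edges cannot be determined.

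To our knowledge, no consistent estimator using $o(p)$ measurements was known for general bounded-degree Ising models, even for the number of edges of a single model.

## 2 GRAPHICAL MODELS

Let $\mathcal G_1=(V,E_1)$ and $\mathcal G_2=(V,E_2)$ be graphs on $V=\{1,\dots,p\}$, with neighborhoods $\mathcal N_i(u)$. The shared subgraph $\mathcal G_{\rm s}$ has edge set $E_{\rm s}\triangleq E_1\cap E_2$, and $q$ is the number of vertices these edges cover.

**Ising model.** Graph $\mathcal G_i$ carries a random vector $\mathbf X_i=(X_i^u)_{u\in V}\in\{-1,1\}^p$ with

$$\mathbb P(\mathbf X_i=x)\propto\exp\Big(\sum_{(u,v)\in E_i}J_i^{uv}x^ux^v+\sum_{u}h_i^ux^u\Big).\tag{1}$$

We write $X_i^S$ for its restriction to $S$, and drop $i$ when only one model is involved.

**Definition 1 (Model classes).**

- The *general class* $\mathcal I_p(\lambda,\omega)$, for $0<\lambda\le\omega$, requires $|J^{uv}|\ge\lambda$ on edges and $|h^u|+\sum_v|J^{uv}|\le\omega$ at every vertex. Degrees are then at most $d\triangleq\lfloor\omega/\lambda\rfloor$.
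- The *uniform class* $\mathcal U_p(\lambda,d)$ requires $h=0$, degrees at most $d$, and $|J^{uv}|=\lambda$ on edges. For this class we set $\omega=\lambda d$. It contains the model of (Varıcı et al., 2021).
- The *forest class* $\mathcal T_p(\lambda,\Lambda,d)$ requires $h=0$, a forest with degrees at most $d$, and $\lambda\le|J^{uv}|\le\Lambda$ on edges.

The class parameters are known and fixed, and implicit constants may depend on them. The width bound $\omega$ gives

$$\mathbb P\big(X^v=x\mid X^{V\setminus\{v\}}\big)\ge(1+e^{2\omega})^{-1},\qquad x\in\{-1,1\}.\tag{2}$$

## 3 OBJECTIVES AND METRICS

**Graph decoding.** Each model supplies a sequence of independent samples. A decoder reads individual spins of these samples, and may choose them adaptively and at random. Its target is a statistic of the following kind.

**Definition 2 (Local statistic).** A statistic $F=\sum_{u\in V}f_u$ is *$Q$-local* if each $f_u\in[0,1]$ is computed by a known deterministic procedure that makes $Q$ queries. A query $(i,w)$ returns $\mathcal N_i(w)$, where $w$ must be $u$ or a member of an earlier answer.

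We extend each procedure to arbitrary answers of size at most $d$. On inconsistent answers, it repeats its first query until $Q$ queries are made and outputs $0$. Its output on answers $S_1,\dots,S_Q$ is denoted by $f_u(S_1,\dots,S_Q)$. The identities

$$q=\sum_u\mathbf 1\{\mathcal N_1(u)\cap\mathcal N_2(u)\ne\emptyset\},\qquad \frac{2|E_{\rm s}|}{d}=\sum_u\frac{|\mathcal N_1(u)\cap\mathcal N_2(u)|}{d}\tag{3}$$

show that both notions of size are $2$-local, up to scaling.

**Algorithm overview.** We first rank the candidate neighborhoods of a vertex so that the true one, whether or not it is measured, outranks all others. The number of ranks does not depend on $p$. We then search for each rank in a separate random pool of vertices. Usually only false candidates are found. On the rare occasion that the true neighborhood is found, the false ones receive negative weights that exactly offset their usual contribution.

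**Performance metrics.** Let $\mathsf N$ be the total number of spins read, and let $\mathsf M\le\mathsf N$ be the number of distinct vertices ever read. For a given class and statistic, $\mathsf N^*(\Delta)$ is the smallest budget for $\mathsf N$ under which some decoder satisfies

$$\mathbb P(|\hat F-F|>\Delta)\le 1/4\quad\text{for every pair in the class.}\tag{4}$$

We define $\mathsf M^*(\Delta)$ likewise, with no limit on the number of samples.

## 4 STRUCTURE ESTIMATION

For the analysis, we imagine that $n$ complete samples of each model are drawn in advance. The algorithm reads only a few of their coordinates.

### 4.1 Ranking Candidate Neighborhoods

Fix one model and a vertex $u$. For $S\subseteq V\setminus\{u\}$, define

$$s(S)\triangleq\max_{x}\ \log\frac{\mathbb P(X^u=1,\,X^S=x)}{\mathbb P(X^u=-1,\,X^S=x)},\qquad \eta\triangleq\frac{1-e^{-4\lambda}}{1+e^{2\omega}}.\tag{5}$$

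**Lemma 1.** *Let $s^*=2h^u+2\sum_v|J^{uv}|$. If $S\supseteq\mathcal N(u)$, then $s(S)=s^*$. Otherwise $s(S)\le s^*-\eta$. In all cases $|s(S)|\le2\omega$.*

*Proof.* Let $H=h^u+\sum_vJ^{uv}X^v$. Changing $X^u$ from $-1$ to $1$ multiplies the probability of a configuration by $e^{2H}$. The ratio in (5) therefore equals
$$\mathbb E[e^{2H}\mid X^u=-1,\,X^S=x].$$
Since $|H|\le\omega$ and $\max 2H=s^*$, the first and last claims follow.

Suppose that $v\in\mathcal N(u)\setminus S$. By (2), the event $J^{uv}X^v<0$ has conditional probability at least $(1+e^{2\omega})^{-1}$. On this event, $2H\le s^*-4\lambda$. The ratio is thus at most $e^{s^*}(1-\eta)\le e^{s^*-\eta}$. ∎

Let $\hat s$ be the empirical version of $s$. Some sets $S$ with $|S|\le d$ receive a rank in $\{1,\dots,L\}$ as follows.

**General class.** Set $L=\lceil8\omega/\eta\rceil+1$ and $D=dL$. If $\hat s(S)-\hat s(S\setminus\{v\})>\eta/2$ for every $v\in S$, give $S$ the rank
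$$\Big\lceil \tfrac{2}{\eta}\big(\hat s(S)+2\omega+\tfrac{\eta}{4}\big)\Big\rceil.\tag{6}$$

**Uniform class.** Set $L=d+1$ and $D=d(d+1)/2$. If $\hat s(S)\ge2\lambda|S|-\eta/2$, give $S$ the rank $|S|+1$.

All other sets are unranked, as is any set whose rule involves an undefined quantity or gives a rank out of range. The rank of $S$ depends only on the spins at $S\cup\{u\}$. In both classes, sets of rank $j$ have size at most a known number $d_j$, with $\sum_jd_j=D$.

We call the ranking *valid* if, in both models and at every vertex $u$, the set $\mathcal N_i(u)$ is ranked and every other ranked set has a strictly smaller rank.

**Lemma 2.** *The ranking is valid with probability at least $1-\delta$ when*

$$n=\Big\lceil1200\,\eta^{-2}(1+e^{2\omega})^{d+1}\log\big(4(3p)^{d+1}/\delta\big)\Big\rceil.\tag{7}$$

The proof is in Appendix B.1.

### 4.2 Cancelling False Neighborhoods

A *pool* contains each vertex independently with probability $\rho$. Fix an ordering of the subsets of $V$, a query $(i,w)$, and pools $R_1,\dots,R_L$.

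For each $j$, let $Z_j$ be the first subset of $R_j$ that has rank $j$ at vertex $w$ of model $i$, and set $a_j=\rho^{-|Z_j|}$. If there is no such subset, set $a_j=0$. We answer the query with the signed measure

$$\mu_{i,w}(S)\triangleq\sum_{j:\,a_j\neq0}\mathbf 1\{Z_j=S\}\;a_j\prod_{k>j}(1-a_k).\tag{8}$$

**Lemma 3.** *Fix a valid ranking and write $\mathcal N=\mathcal N_i(w)$. Let $R_1,\dots,R_L$ be any independent random sets with $\mathbb P(\mathcal N\subseteq R_j)=\rho^{|\mathcal N|}$ for all $j$. Then*

$$\mathbb E\,\mu_{i,w}(S)=\mathbf 1\{S=\mathcal N\}\quad\text{for all }S,\qquad\sum_S|\mu_{i,w}(S)|\le L\rho^{-D}.$$

*Proof.* Let $j^*$ be the rank of $\mathcal N$. No set has a larger rank, so $a_j=0$ for $j>j^*$. No other set has rank $j^*$, so $a_{j^*}=\rho^{-|\mathcal N|}\mathbf 1\{\mathcal N\subseteq R_{j^*}\}$, which has mean one. The term $j=j^*$ therefore has mean $\mathbf 1\{S=\mathcal N\}$.

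Every term with $j<j^*$ contains the factor $1-a_{j^*}$. This factor has mean zero and is independent of the rest of the term.

Finally, $a_j$ and $|1-a_j|$ are both at most $\rho^{-d_j}$, which gives the bound. ∎

The lemma uses no information about the number of false candidates or their chances of being selected. This is essential at low temperature, where a vertex may be correlated with the entire graph.

To answer $Q$ successive queries, we use independent pools for each. Let $\mu^{(t)}$ denote (8) formed from the pools of the $t$-th query. With one further pool $R_0$, define

$$T_u\triangleq\frac{\mathbf 1\{u\in R_0\}}{\rho}\sum_{S_1,\dots,S_Q}f_u(S_1,\dots,S_Q)\prod_{t=1}^Q\mu^{(t)}_{i_t,w_t}(S_t),\tag{9}$$

where $(i_t,w_t)$ is the query that follows the answers $S_1,\dots,S_{t-1}$. The sum has at most $L^Q$ nonzero terms. For $u\in R_0$, evaluating it involves only vertices in the pools.

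> **Algorithm 1** Estimating a $Q$-local statistic
>
> 1. Draw independent pools $R_0$ and $R^{(t)}_j$ for $t\le Q$ and $j\le L$. Let $R$ be their union.
> 2. Read $n$ samples of each model on $R$.
> 3. For each $u\in R_0$, compute $T_u$ from (8) and (9).
> 4. Return $\hat F=\sum_{u\in R_0}T_u$.

### 4.3 Measurement Complexity

Unbiasedness alone is not enough, because all vertices use the same pools and may select the same false neighbors. The main theorem shows that the variance is nevertheless linear in $p$.

**Theorem 1 (Estimating local statistics).** *Let both models lie in $\mathcal I_p(\lambda,\omega)$, or both in $\mathcal U_p(\lambda,d)$. Let $F$ be $Q$-local, let $\rho\in(0,1]$, and choose $n$ by (7). Algorithm 1 is non-adaptive, with $\mathbb E\,\mathsf M\le(QL+1)\rho p$ and $\mathsf N=2n\mathsf M$. With probability at least $1-\delta$ over the samples, its mean and variance over the pools satisfy*

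$$\mathbb E\hat F=F,\qquad \operatorname{Var}\hat F\le 12d(2d+1)^QL^{3Q}\,\frac{p}{\rho^{2QD+2}}.\tag{10}$$

Thus any fixed fraction of the vertices gives error $O(\sqrt p)$. For fixed $\epsilon>0$, error $\epsilon p$ costs $O(p^{1-1/(2QD+2)}\log p)$ measurements. The next theorem shows that a trade-off of this form is unavoidable.

**Theorem 2 (Cost of estimating the size).** *Let $m_k\triangleq p\,(p/\Delta^2)^{1/k}$. In each case below, there are constants $c,C>0$ such that, for $\sqrt p\le\Delta\le cp$,*

$$c\,m_{k_-}\le\mathsf M^*(\Delta)\le C\,m_{k_+},\qquad c\,m_{k_-}\le\mathsf N^*(\Delta)\le C\,m_{k_+}\log p.$$

| Case | Class | Statistic | $k_-$ | $k_+$ |
|---|---|---|---|---|
| (a) | $\mathcal I_p(\lambda,\omega)$, $\omega\ge1$, $\lambda\le\frac1{16}$ | $q$ or $\lvert E_{\rm s}\rvert$ | $\max\{e^\omega,\frac{1}{4\sqrt\lambda}\}$ | $37\omega^2e^{2\omega}/\lambda^2$ |
| (b) | $\mathcal U_p(\lambda,d)$, $d\ge2$ | $q$ | $d$ | $2(d^2+d+1)$ |
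| (c) | $\mathcal T_p(\lambda,\Lambda,d)$, $d\ge2$ | $\lvert E_{\rm s}\rvert$ | $2\ell$ | $2\ell$ |

*In case (c), $\ell\triangleq\lfloor\log\tanh\lambda/\log\tanh\Lambda\rfloor$.*

Theorem 1 and the upper bounds are proved in Appendix B, and the lower bounds in Appendix C.

Since $m_k=p$ at $\Delta=\sqrt p$, error $p^a$ is achievable with $p^{1-\Omega(1)}$ measurements exactly when $a>1/2$. In (a), both $k_-$ and $k_+$ lie between $\frac13(e^\omega/\lambda)^{1/3}$ and $3(e^\omega/\lambda)^3$. In (b), neither depends on the temperature. In (c), the order is twice the length of the longest path that can imitate an edge.

**Remark 1.** A variant of Algorithm 1 runs in time $O(n\mathsf M^2)$ and satisfies Theorem 1 with larger constants. The theorem also extends to bounded-degree Markov random fields on finite alphabets whose edges have conditional mutual information bounded below. Both statements are proved in Appendix A.

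## 5 APPLICATIONS

We now turn from size to structure and location. In the two corollaries, the models lie in a class covered by Theorem 1.

**Structure up to relabeling.** For a graph on $V$, let $\phi_r$ be the distribution of the rooted isomorphism type of the radius-$r$ ball around a uniform vertex. We use two known facts about graphs of degree at most $d$. Both hold for sufficiently large $p$, with $r$ and $\gamma$ independent of $p$.

1. For every $\epsilon>0$ there are $r,\gamma>0$ such that two planar $p$-vertex graphs whose vectors $\phi_r$ are within $\gamma$ in $\ell_1$ become isomorphic after at most $\epsilon p$ edge changes (Newman and Sohler, 2013).
2. Suppose that a property is testable with a constant number of adjacency-list queries, in the sense of (Goldreich and Ron, 2002). For every $\epsilon>0$ there are $r,\gamma>0$ such that a graph with the property, and a graph more than $\epsilon p$ edge changes away from it, have vectors $\phi_r$ more than $\gamma$ apart. This follows from (Fichtenberger et al., 2019, Theorem 3.2).

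**Corollary 1.** *Fix $\epsilon>0$ and regard $\mathcal G_{\rm s}$ as a graph on $V$. Each of the following tasks can be performed with $p^{1-\Omega(1)}$ measurements and success probability $1-o(1)$.*

*(i) If $\mathcal G_{\rm s}$ is planar, output a graph that is isomorphic to it after at most $\epsilon p$ edge changes.*

*(ii) For a fixed constant-query testable property, such as planarity or acyclicity, distinguish whether $\mathcal G_{\rm s}$ has the property or is more than $\epsilon p$ edge changes away from it.*

*Proof.* The vector $p\phi_r(\mathcal G_{\rm s})$ has boundedly many coordinates, and each is $Q$-local with $Q=2(d+1)^r$. Apply Theorem 1 with $\delta=1/p$ and $\rho=p^{-1/(4QD+4)}$. Each variance is $O(p^{3/2})$. With probability $1-o(1)$, we therefore estimate $\phi_r(\mathcal G_{\rm s})$ within $\gamma/2$ using $O(\rho p\log p)$ measurements.

For (i), output a planar graph of degree at most $d$ whose vector is nearest to the estimate. For (ii), accept if some graph of degree at most $d$ with the property has its vector within $\gamma/2$ of the estimate. ∎

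The graphs $\mathcal G_1$ and $\mathcal G_2$ need not be planar in (i).

**Location from one pair.** The shared edges can be counted even when none can be found.

**Proposition 1.** *Let $t=\lfloor p/6\rfloor$, $m<t$, and $1\le z\le t$. Suppose that a decoder with $\mathsf M\le m$ outputs a pair of vertices. For some two models in $\mathcal U_p(\lambda_0,2)$ with $|E_{\rm s}|=z$, its output belongs to $E_{\rm s}$ with probability at most $z/(t-m)$.*

The proof is in Appendix C.3. For $z=\lfloor t/100\rfloor$ and $m=o(p)$, the success probability is at most $0.01+o(1)$. On the same instances, Theorem 1 estimates $|E_{\rm s}|$ with vanishing relative error.

**Location from many models.** Consider $K$ models, for instance one per subject, each measured on its own independent random set of vertices.

**Corollary 2.** *Let $\rho\in(0,1]$ and $K\ge2L^2\rho^{-2D-2}\gamma^{-2}\log(p^2/\delta)$. Read $O(\log(Kp/\delta))$ samples of each model on its own $L+1$ pools. With probability at least $1-2\delta$, one can estimate within $\gamma$, simultaneously for all $(u,v)$, the fraction of models that contain the edge $(u,v)$.*

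*Proof.* By Lemma 2 with $\delta/K$ in place of $\delta$, all rankings are valid with probability at least $1-\delta$. Condition on such samples. The variables
$$\rho^{-1}\mathbf 1\{u\in R_0\}\sum_{S\ni v}\mu_{i,u}(S),$$
each formed from the pools of model $i$, are independent over $i$. By Lemma 3, they have means $\mathbf 1\{(u,v)\in E_i\}$ and magnitude at most $L\rho^{-D-1}$. Apply Hoeffding's inequality to their average, and take a union bound over pairs. ∎

If every pair that is not an edge of all the models is an edge of at most half of them, then $\gamma=1/5$ recovers the shared subgraph exactly, with its labels. This holds even for $\rho=1/p$, where each of polynomially many models is measured at a bounded expected number of vertices.

## 6 CONCLUSION

Unmeasured vertices prevent the identification of individual edges. When the measured vertices are chosen at random, however, the resulting errors can be cancelled in aggregate. The size and local structure of a shared subgraph can therefore be estimated from fewer spins than one complete sample contains, without isolation or correlation decay.

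The guarantees are asymptotic, and their constants are large. The exact orders in cases (a) and (b) of Theorem 2 remain open, as does the need for the factor $\log p$ in $\mathsf N^*$.

## A Algorithm Details

**Pruning the pools.** Finding $Z_j$ by enumeration takes $O(n\mathsf M^d)$ time per query. We avoid this by first shrinking each pool with a greedy step in the manner of (Bresler, 2015). At a vertex $u$, let

$$\psi(S)=\mathbb E\operatorname{Var}(X^u\mid X^S),\qquad\tau=\big(\lambda^2\omega^{-1}\operatorname{sech}^4\omega\big)^2.$$

Suppose that $S$ misses a neighbor of $u$. With $H$ as in Lemma 1,

$$\operatorname{Cov}(X^u,H\mid X^S)=\operatorname{Cov}(\tanh H,H\mid X^S)\ge\operatorname{sech}^2\!\omega\,\operatorname{Var}(H\mid X^S)\ge\lambda^2\operatorname{sech}^4\!\omega.$$

The last step conditions further on all spins except one missed neighbor. Expanding $H$ shows that some $v\in\mathcal N(u)\setminus S$ has $\mathbb E|\operatorname{Cov}(X^u,X^v\mid X^S)|\ge\sqrt\tau$. By the Cauchy–Schwarz inequality,

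$$\psi(S)-\psi(S\cup\{v\})\ge\mathbb E\big[\operatorname{Cov}(X^u,X^v\mid X^S)^2\big]\ge\tau.\tag{11}$$

Given a pool $R$, start from $S=\emptyset$. Repeatedly add the first vertex of $R\setminus\{u\}$ that lowers the empirical version $\hat\psi$ by more than $\tau/2$. Since $\hat\psi\in[0,1]$, this stops at a set $\Gamma(R)$ of size at most $2/\tau$.

The quantity $\psi(S)$ is a uniformly continuous function of the law of $(X^u,X^S)$. By Hoeffding's inequality, $n=O(\log(p/\delta))$ samples therefore give $|\hat\psi-\psi|\le\tau/8$ for all vertices and all sets of size at most $2/\tau+1$, with probability at least $1-\delta/2$. On this event:

- By (11), $\mathcal N(u)\subseteq\Gamma(R)$ if and only if $\mathcal N(u)\subseteq R$.
- Deleting vertices outside $\Gamma(R)$ from $R$ does not change $\Gamma(R)$.

Now choose $Z_j$ among the subsets of $\Gamma(R_j)$. The first property preserves Lemma 3. The second preserves the argument of Appendix B.2, once the sets $\Gamma(R_j)$ are included in $C_u$. Each query now takes $O(n\mathsf M)$ time, and there are $O(\mathsf M)$ queries.

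**General Markov random fields.** Let the alphabet $\mathcal X$ be finite and the degrees at most $d$. Assume the local Markov property, and assume that $I(X^u;X^v\mid X^{V\setminus\{u,v\}})\ge\eta$ on every edge.

Take $s(S)$ to be minus the conditional entropy of $X^u$ given $X^S$. It has a common value $s^*$ on all $S\supseteq\mathcal N(u)$. If $v\in\mathcal N(u)\setminus S$, then
$$s(S)\le s(V\setminus\{u,v\})\le s^*-\eta.$$
Thus Lemma 1 holds with $\log|\mathcal X|$ in place of $2\omega$. Uniform continuity and Hoeffding's inequality give $|\hat s-s|\le\eta/8$ on all sets of size at most $d$, with probability at least $1-\delta$, from $O(\log(p/\delta))$ samples. The rest of the proof of Theorem 1 for the general class uses no other property of the model.

## B Measurement Complexity Analysis

### B.1 Proof of Lemma 2

By (2), every assignment to at most $d+1$ vertices has probability at least $(1+e^{2\omega})^{-(d+1)}$. Each model has at most $(3p)^{d+1}$ such assignments. By the multiplicative Chernoff bound and (7), with probability at least $1-\delta$ all their empirical probabilities have relative error at most $\eta/20$. On this event, for all $|S|\le d$,

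$$|\hat s(S)-s(S)|\le\log\frac{1+\eta/20}{1-\eta/20}\le\frac\eta8.$$

Fix a model and a vertex, and write $\mathcal N$ for its neighborhood.

*General class.* By Lemma 1, (6) lies in $\{1,\dots,L\}$. Deleting a vertex from $\mathcal N$ lowers $\hat s$ by at least $3\eta/4$, so $\mathcal N$ is ranked. Deleting a non-neighbor from a proper superset of $\mathcal N$ lowers $\hat s$ by at most $\eta/4$, so such a superset is unranked.

Every other ranked set $S$ therefore misses a neighbor, and $\hat s(S)\le\hat s(\mathcal N)-3\eta/4$. The arguments of the ceiling in (6) differ by at least $3/2$, so $S$ has a smaller rank.

*Uniform class.* Here $s^*=2\lambda|\mathcal N|$, so $\mathcal N$ is ranked. Let $S\ne\mathcal N$ have $|S|\ge|\mathcal N|$. If $S\supset\mathcal N$, then $s(S)\le2\lambda|S|-2\lambda$. Otherwise $s(S)\le2\lambda|S|-\eta$. Since $\eta\le2\lambda$, both cases give $\hat s(S)\le2\lambda|S|-7\eta/8$, so $S$ is unranked. ∎

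### B.2 Proof of Theorem 1

The statements about $\mathsf M$ and $\mathsf N$ are immediate. The pools are independent of the samples, so we fix samples with a valid ranking.

Let $\xi_v\in\{0,1\}^{QL+1}$ record which pools contain $v$. These vectors are independent, and each $T_u$ is a function of $\xi=(\xi_v)_{v\in V}$. By Lemma 3, for every $\xi$,

$$|T_u(\xi)|\le B\triangleq L^Q\rho^{-QD-1}.$$

**Step 1: Unbiasedness uses only a few vertices.** Run the procedure for $f_u$ with the true answers. Let $A_u$ consist of $u$ and all members of these answers. This set is deterministic. We claim that

$$\mathbb E\big[T_u\mid(\xi_v)_{v\notin A_u}\big]=f_u.\tag{12}$$

Under this conditioning, the pools remain independent. The vertex $u$ lies in $R_0$ with probability $\rho$, and each true answer $\mathcal N$ lies in any given pool with probability $\rho^{|\mathcal N|}$.

For a fixed sequence $S_1,\dots,S_Q$, the conditional expectation of the product in (9) factors over $t$. If the sequence first departs from the true answers at step $t$, then its $t$-th query is the true $t$-th query, and that factor is zero by Lemma 3. For the true sequence, all factors equal one. This proves (12), and hence $\mathbb E\hat F=F$.

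**Step 2: Each term is unchanged by most deletions.** Evaluating the sum in (9) explores a tree of depth $Q$, in which each node selects at most $L$ sets $Z_j$. Let $C_u(\xi)$ consist of $u$ and all members of all selected sets. Since $L\ge2$,

$$|C_u(\xi)|\le1+d(L+\dots+L^Q)\le3dL^Q.$$

Let $\xi^{-A}$ be obtained by deleting the vertices of $A$ from every pool. If $A$ avoids $C_u(\xi)$, each selected set remains the first available set of its rank, and a rank with no available set still has none. By induction on the depth,

$$A\cap C_u(\xi)=\emptyset\quad\Longrightarrow\quad T_u(\xi^{-A})=T_u(\xi).\tag{13}$$

Stability of this kind also underlies the sampling lemma of (Gärtner and Welzl, 2001) and stable sample compression (Bousquet et al., 2020).

**Step 3: Covariances.** For any $u$ and $u'$, the variable $T_{u'}(\xi^{-A_u})$ depends only on $(\xi_v)_{v\notin A_u}$. By (12), it is orthogonal to $T_u-f_u$. Together with (13), this gives

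$$\begin{aligned}\operatorname{Cov}(T_u,T_{u'})&=\mathbb E\Big[(T_u-f_u)\big(T_{u'}(\xi)-T_{u'}(\xi^{-A_u})\big)\Big]\\&\le4B^2\,\mathbb P\big(A_u\cap C_{u'}(\xi)\ne\emptyset\big).\end{aligned}$$

Every member of $A_u$ is within distance $Q$ of $u$ in $(V,E_1\cup E_2)$, a graph of degree at most $2d$. Each vertex thus belongs to at most $(2d+1)^Q$ of the sets $A_u$. For every $u'$ and every $\xi$, at most $3dL^Q(2d+1)^Q$ of these sets meet $C_{u'}(\xi)$. Summing over $u$ and $u'$ yields

$$\operatorname{Var}\hat F\le4B^2\cdot p\cdot3dL^Q(2d+1)^Q,$$

which is (10). ∎

### B.3 Upper Bounds in Theorem 2

**Cases (a) and (b).** Use (3) and Theorem 1 with $Q=2$ and $\delta=1/10$. On the event that the ranking is valid, this gives an unbiased estimator with variance at most $C_0p\rho^{-k}$, where $k=4D+2$ and $C_0$ is a constant. Set

$$\rho=\min\big\{1,(10C_0p/\Delta^2)^{1/k}\big\}.$$

If $\rho<1$, Chebyshev's inequality bounds the probability of an error above $\Delta$ by $1/10$. If $\rho=1$, the pools are deterministic and the estimator is exact. Abort if $|R|$ exceeds $20$ times its mean, which has probability at most $1/20$. The total failure probability is at most $1/4$, while $\mathsf M=O(m_k)$ and $\mathsf N=O(m_k\log p)$.

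In (b), $k=2(d^2+d+1)$. In (a), we have $\eta\ge\lambda e^{-2\omega}$, so $L\le9\omega e^{2\omega}/\lambda$ and $k=4dL+2\le k_+$. Since $m_k$ is nondecreasing in $k$ for $\Delta\ge\sqrt p$, both upper bounds follow.

**Case (c).** Let $\theta_0=\tanh\lambda$ and $\theta_1=\tanh\Lambda$, so that $\theta_1^\ell\ge\theta_0>\theta_1^{\ell+1}$. In a zero-field forest, $c_i^{uv}\triangleq|\mathbb EX_i^uX_i^v|$ is the product of $|\tanh J|$ along the path from $u$ to $v$, and is zero if there is no path. Set $g=(1-\theta_1^2)\theta_1^{\ell+1}$.

With $O(\log p)$ samples and probability at least $9/10$, all empirical values $\hat c_i^{uv}$ have error at most $\min\{(\theta_0-\theta_1^{\ell+1})/4,\ g/8\}$. Fix such samples.

As in the pruning rule of (Varıcı et al., 2021), call $\{u,v\}$ a *candidate* if $\hat c_i^{uv}\ge(\theta_0+\theta_1^{\ell+1})/2$ for both $i$. Every shared edge is a candidate. Every candidate has $c_i^{uv}>\theta_1^{\ell+1}$, so its vertices are joined by a path of length at most $\ell$ in each forest. Let $I_{uv}$ be the set of interior vertices of these two paths. Then $|I_{uv}|\le2\ell-2$, and the candidate is a shared edge exactly when $I_{uv}=\emptyset$.

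For $w\notin\{u,v\}$, the difference $c_i^{uv}-c_i^{uw}c_i^{wv}$ is zero if $w$ lies on the path in $\mathcal G_i$. Otherwise $c_i^{uw}c_i^{wv}\le\theta_1^2c_i^{uv}$, so the difference is at least $g$. Its empirical version has error at most $3g/8$. The spins at $u$, $v$, and $w$ therefore determine whether $w\in I_{uv}$.

Draw one pool, with membership indicators $\xi_v$. From its spins we can compute

$$\hat F=\sum_{\text{candidates }\{u,v\}}\frac{\xi_u\xi_v}{\rho^2}\prod_{w\in I_{uv}}\Big(1-\frac{\xi_w}{\rho}\Big),$$

because an unmeasured $w$ contributes the factor one. Each term has mean $\mathbf 1\{I_{uv}=\emptyset\}$ and second moment $\rho^{-2}(\rho^{-1}-1)^{|I_{uv}|}\le\rho^{-2\ell}$.

Each term involves at most $2\ell$ vertices, and each vertex occurs in at most $2(d+1)^{2\ell}$ terms. There are thus $O(p)$ terms, each correlated with $O(1)$ others. Hence $\mathbb E\hat F=|E_{\rm s}|$ and $\operatorname{Var}\hat F=O(p\rho^{-2\ell})$. We conclude as in the previous cases, with $k=2\ell$. ∎

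## C Necessary Conditions

### C.1 A General Lower Bound

Let $F$ be $q$ or $|E_{\rm s}|$. Consider disjoint finite sets of *slots* $U$ and $W$, with $|W|=k\ge1$, and two laws $P_1,P_2$ on $\{-1,1\}^{U\cup W}$. For $A\subseteq W$, let $P_i^A$ be the marginal of $P_i$ on $U\cup A$, with independent uniform spins on $W\setminus A$.

We call this a *gadget of order $k$* if every $P_i^A$ is an Ising model satisfying the constraints of the class, and

$$\alpha\triangleq\sum_{A\subseteq W}(-1)^{|A|}F(P_1^A,P_2^A)\ne0.$$

**Lemma 4.** *If the class has a gadget of order $k$, then there is $c>0$ such that $\mathsf M^*(\Delta)\ge c\,m_k$ for $\sqrt p\le\Delta\le cp$.*

*Proof.* Let $b=|U|+k$, $t=\lfloor p/b\rfloor$, and $\beta=10b^32^k\Delta/p$. For $c$ small enough, we have $t\ge p/(2b)$ and $\beta\le1/2$.

**Two priors.** Under the prior $\pm$, draw $A_1,\dots,A_t$ independently from
$$\pi_\pm(A)=2^{-k}\big(1\pm\beta(-1)^{|A|}\big).$$
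Model $i$ is the disjoint union of $P_i^{A_1},\dots,P_i^{A_t}$ and $p-bt$ isolated uniform spins. One uniformly random bijection, common to both models, assigns vertices to slots.

The two prior means of $F$ differ by $2^{1-k}\beta t|\alpha|\ge10b^2\Delta$, since $\alpha$ is a nonzero integer. Both variances are at most $b^4p$. Thus $F$ is at distance less than $4b^2\sqrt p$ from its mean with probability at least $15/16$.

A decoder satisfying (4) therefore has its output at distance less than $5b^2\Delta$ from the prior mean with probability at least $11/16$. Its two output laws have total variation distance at least $3/8$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $9/32$.

**Removing adaptivity.** Suppose that $\mathsf M\le m\le p$. Generate the bijection as follows. Draw an independent uniform ordering of the slots, and assign the $j$-th distinct vertex read to the $j$-th slot. When the decoder stops, assign the remaining vertices to the remaining slots in order.

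For fixed sample values on the slots and fixed decoder randomness, the map from orderings to assignments is one-to-one. The assignment is therefore uniform and independent, as required. The output is now a function of the decoder's randomness and the samples at the first $m$ slots.

Given the ordering, the law of these samples depends only on the bits $\mathbf 1\{w\in A_j\}$ of the $W$-slots among the first $m$. This holds because all $P_i^A$ are built from marginals of the same $P_i$. By data processing, it suffices to bound the divergence between the laws of these bits.

**Information in the bits.** Under either prior, any proper subset of the $k$ bits of one copy is uniform. A copy therefore contributes only if all $k$ of its $W$-slots are among the first $m$, which has probability at most $(m/p)^k$. Its contribution is then

$$D_{\rm KL}(\pi_+\|\pi_-)=\beta\log\frac{1+\beta}{1-\beta}\le3\beta^2.$$

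Hence $3\beta^2p\,(m/p)^k\ge9/32$, which rearranges to $m\ge c\,m_k$. ∎

### C.2 Lower Bounds in Theorem 2

Since $\mathsf N^*\ge\mathsf M^*$, it remains to construct gadgets. All of them have zero field and positive couplings.

**Paths, for (c).** Let $U=\emptyset$ and $W=\{u,v\}\cup I_1\cup I_2$, a disjoint union with $|I_1|=|I_2|=\ell-1$. Under $P_i$, a path with couplings $\Lambda$ runs from $u$ through $I_i$ to $v$, and the other slots are isolated.

Every marginal of this path is a path whose edge correlations lie in $\{\theta_1,\dots,\theta_1^\ell\}\subset[\theta_0,\theta_1]$. Thus every $P_i^A$ belongs to the class. The only possible shared edge is $(u,v)$, and it is shared exactly when $A=\{u,v\}$. This is a gadget of order $2\ell$ for both $|E_{\rm s}|$ and $q$.

**Stars, for (b).** Let $P_1=P_2$ be a star with couplings $\lambda$, whose center forms $U$ and whose $d$ leaves form $W$. Then $P_i^A$ is the star with leaves $A$, and $q=|A|+\mathbf 1\{A\ne\emptyset\}$. For $d\ge2$ this gives $\alpha=-1$, so we have a gadget of order $d$.

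**Paths and bundles, for (a).** The path gadget with $\Lambda=\omega/2$ has width at most $\omega$. We have
$$-\log\tanh(\omega/2)=2\operatorname{artanh}(e^{-\omega})\le1/\sinh\omega,\qquad-\log\tanh\lambda\ge\log16.$$
Its order is therefore at least $2\lfloor(\log16)\sinh\omega\rfloor\ge e^\omega$.

For the second bound, define $J>\lambda$ by $\tanh^2J=\tanh\lambda$. Then $J\le2\sqrt\lambda$, so
$$k\triangleq\lfloor\omega/J\rfloor\ge\max\{2,\ 1/(4\sqrt\lambda)\}.$$
Let $U=\{u,v\}$ and $|W|=k$. Under $P_1$, each slot of $W$ is joined to both $u$ and $v$ with coupling $J$. Under $P_2$, the only edge is $(u,v)$, with coupling $\lambda$.

In $P_1$, summing out one slot of $W$ adds exactly $\lambda$ to the coupling between $u$ and $v$. Thus $P_1^A$ has coupling $(k-|A|)\lambda$ on $(u,v)$ and width at most $kJ\le\omega$. We obtain $|E_{\rm s}|=q/2=\mathbf 1\{A\ne W\}$, so this is a gadget of order $k$. ∎

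### C.3 Proof of Proposition 1

Fix $t$ disjoint pairs of *terminal* vertices, and choose a uniformly random set $\mathcal Z$ of $z$ of these pairs. Each pair in $\mathcal Z$ is an edge of both graphs. Every other pair forms opposite corners of a four-cycle in each graph, with different middle vertices in the two graphs.

Assign the $4(t-z)$ middle positions to distinct non-terminal vertices uniformly at random, and leave the remaining vertices isolated. Give all edges the coupling $\lambda_0$. Then $E_{\rm s}=\mathcal Z$.

Summing out the two middle vertices of a four-cycle produces the coupling $\log\cosh2\lambda_0=\lambda_0$ between its terminals. A terminal pair therefore has the same law whether or not it belongs to $\mathcal Z$.

Whenever the decoder first reads a non-terminal vertex, reveal its middle position, or reveal that it is isolated. This exposes at most $m$ terminal pairs as lying outside $\mathcal Z$. The probability of the revealed information is the same for every $\mathcal Z$ that avoids the exposed pairs. Given this information, so is the probability of the observed spins.

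The posterior of $\mathcal Z$ is therefore uniform over the $z$-subsets of at least $t-m$ unexposed pairs. Any output belongs to $\mathcal Z$ with posterior probability at most $z/(t-m)$. Averaging over the prior gives the claim for at least one pair of models. ∎
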